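# The Smoothed Loss from Imperfect Value Functions Separates Expectation-Based from Minimax-Based Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is greedy for a Q-function with error $\delta$ loses at most $2\delta/(1-\gamma)$. Heger showed that this bound holds, and is tight, whether policies are judged by their expected or by their worst-case return. We ask whether the two criteria still agree when the costs are randomly perturbed and an adversary chooses the error afterwards. They do not. In expectation-based tasks, every perturbation with bounded density makes the mean loss at the starting state quadratic in $\delta$, with a coefficient that does not depend on the number $n$ of states. In minimax-based tasks with log-concave perturbations, the coefficient is governed by a hazard rate. It is bounded for exponential perturbations, and grows like $\sqrt{\ln n}$ for Gaussian and like $\sqrt n$ for uniform ones. For arbitrary bounded densities and at most $b$ successors per state, the minimax loss has exponent $\min\{2,\,1+2\ln(1/\gamma)/\ln b\}$.

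**Keywords:** Reinforcement Learning, Performance Bounds, Minimax Criterion, Smoothed Analysis, Action Gap

## 1. Introduction

A reinforcement learning agent usually acts greedily on a value function that is only approximately correct. Singh and Yee (1994) and Williams and Baird (1993) bounded the resulting loss in expected return. Heger (1996) proved the same bounds for the worst-case return. He derived them from seventeen assumptions that both criteria satisfy, and asked why the criteria have so much in common. Littman and Szepesvári (1996) developed a general theory in the same spirit.

Heger's examples of tightness are deterministic, so the criteria coincide on them, and their costs are tuned to the error. This suggests a question. *If the costs are slightly random, how much does an imperfect value function lose, and do the two criteria still lose the same amount?* We take the viewpoint of smoothed analysis (Spielman & Teng, 2004). An adversary chooses the task, the costs are perturbed, and the adversary then chooses the value function.

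A small example shows why the criteria might differ. The agent is moved to one of $N$ states, takes one of two actions there, and stops. The $2N$ costs are independent and uniform on $[0,1]$. An error of size $\delta$ matters only where the two costs differ by about $\delta$ or less. At a randomly drawn state this has probability of order $\delta$. The minimax criterion, however, attends to the state whose cheaper action is most expensive. Both costs of that state lie within about $N^{-1/2}$ of 1, so a near tie is about $\sqrt N$ times as likely. With exponential costs the effect disappears, because the difference of two such costs is independent of their minimum. We show that this example is essentially the worst one, even among tasks with cycles.

Faster than linear loss bounds are known when the action gaps are assumed to satisfy a margin or growth condition (Farahmand, 2011; Hu, Kallus & Uehara, 2021; Wang, Blanchet & Glynn, 2026). We assume no such condition. Smoothed analyses of decision processes and games have concentrated on running time (Christ & Yannakakis, 2023; Asadi, Chatterjee & Luo, 2026; Loff & Skomra, 2026). The standard tool against near ties is the isolation argument (Mulmuley, Vazirani & Vazirani, 1987; Beier & Vöcking, 2006). It gives a quadratic loss for both criteria, with a coefficient proportional to the number of states. We replace that factor by the correct one for each criterion.

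Our proofs borrow the conditioning step of the isolation argument. That exponential tails and bounded hazard rates make near ties rare is known from online learning and graph decomposition (Kalai & Vempala, 2005; Miller, Peng & Xu, 2013; Abernethy, Lee & Tewari, 2015).

Section 2 fixes the model. Sections 3 and 4 state the results for the two criteria, and the appendices prove them.

## 2. Basic Definitions and Theorems

A task has a finite state set $S$, a starting state $i_0$, and action sets $A(i)$ of size at most $m$, where $m\ge2$. The discount factor satisfies $1/2\le\gamma<1$. We write $H=1/(1-\gamma)$ and note that $\gamma^H\ge1/4$. For $V\in\mathbb R^S$ let

$$W_{ia}(V)=c(i,a)+\gamma\sum_jP(i,a,j)V(j)\qquad\text{or}\qquad W_{ia}(V)=\max_{j\in N(i,a)}[c(i,a,j)+\gamma V(j)]$$

in an expectation-based or a minimax-based task, respectively. Here $P$ gives the transition probabilities and $N(i,a)$ is the set of possible successors. The *base costs* $c$ are arbitrary real numbers. Their sign is immaterial, since adding a constant to all costs changes no loss.

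The cost of action $a$ in state $i$ is increased by a random variable $\xi_{ia}$, drawn once and for all. These *perturbations* are independent and have densities bounded by $\phi$. The symbols $\mathbb E$ and $\Pr$ refer to them.

The optimal value function $V^*$ is the fixed point of the monotone $\gamma$-contraction

$$TV(i)=\min_{a\in A(i)}[\xi_{ia}+W_{ia}(V)].$$

Policies are stationary and deterministic, and $V^\pi$ is the fixed point obtained by fixing $a=\pi(i)$. Let $Q^*(i,a)=\xi_{ia}+W_{ia}(V^*)$. The *gap* of $a$ in $i$ is $Q^*(i,a)-V^*(i)$.

For a Q-function $Q$, put $V_Q(i)=\min_aQ(i,a)$ and $BQ(i,a)=\xi_{ia}+W_{ia}(V_Q)$. Heger's two measures of error are $d_M(Q)=\|Q-Q^*\|$ and $d_B(Q)=\|BQ-Q\|$, in the maximum norm. We consider the largest value of $V^\pi(i_0)-V^*(i_0)$ over three classes of policies:

- $L_M(\delta)$: policies that are greedy for some $Q$ with $d_M(Q)\le\delta$;
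- $L_B(\delta)$: policies that are greedy for some $Q$ with $d_B(Q)\le\delta$;
- $L(\epsilon)$: *$\epsilon$-optimal* policies, that is, those with $\|V^\pi-V^*\|\le\epsilon$.

Clearly $L(\epsilon)\le\epsilon$. We measure the loss at the starting state because perturbation cannot improve the bound in the maximum norm: among many disjoint copies of a bad example, some copy remains almost as bad.

**THEOREM 1** *$L(\delta)\le L_M(\delta)\le L(2H\delta)$ and $L(\delta)\le L_B(\delta)\le L(2H\delta)$.*

**Proof:** Theorems 20 and 21 of Heger (1996) state, for both criteria, that a policy greedy for $Q$ is $2H\delta$-optimal if $d_B(Q)\le\delta$ or $d_M(Q)\le\delta$. Conversely, a $\delta$-optimal policy $\pi$ uses only gaps of at most $\delta$, since $Q^*(i,\pi(i))\le V^\pi(i)$. Obtain $Q$ from $Q^*$ by lowering each entry $Q^*(i,\pi(i))$ to $V^*(i)$. Then $\pi$ is greedy for $Q$ and $BQ=Q^*$, so $d_M(Q)=d_B(Q)\le\delta$. ■

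The next theorem isolates the perturbations of one state $s$. For real $x$, let $U_s^x$ be the unique solution of $U(s)=x$ and $U(i)=TU(i)$ for $i\ne s$. Define

$$F_s(x)=U_s^x(i_0),\qquad\psi_{sa}(x)=x-W_{sa}(U_s^x).$$

These functions do not depend on the perturbations at $s$, and $U_s^{V^*(s)}=V^*$.

**THEOREM 2**

*(a) $U_s^x$ is nondecreasing and 1-Lipschitz in $x$, and $\psi_{sa}$ has slopes in $[1-\gamma,1]$.*

*(b) Given the perturbations outside $s$, the variables $X_{sa}=\psi_{sa}^{-1}(\xi_{sa})$ are independent with densities at most $\phi$. The gap of $a$ is $\xi_{sa}-\psi_{sa}(V^*(s))$, and $V^*(s)=\min_aX_{sa}$.*

*(c) If $U\ge TU$ and $U(s)\ge\xi_{sa}+W_{sa}(U)$, then $U(s)\ge X_{sa}$. In particular, $V^\pi(s)\ge X_{s,\pi(s)}$.*

**Proof:** (a) Monotonicity follows by iterating the defining equations. Outside $s$ we have $|U_s^x-U_s^y|\le\gamma\|U_s^x-U_s^y\|$, so the norm equals $|x-y|$. The claim about $\psi_{sa}$ follows.

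(b) The map $\psi_{sa}$ does not lengthen intervals, which bounds the density. The formula for the gap follows from $U_s^{V^*(s)}=V^*$. The smallest gap is zero, which gives the last claim.

(c) Let $T'$ be the operator of the task in which $a$ is the only action at $s$. Its fixed point is $U_s^{X_{sa}}$. Since $U\ge T'U$, iteration shows that $U$ dominates this fixed point. ■

By (b), the optimal policy $\pi^*$ is almost surely unique.

We speak of *log-concave perturbations* if all $\xi_{ia}$ have the same log-concave density $f$, and we then take $\phi=\sup f$. Let $G(x)=\Pr(\xi>x)$. The hazard rate $f/G$ is nondecreasing and $f/(1-G)$ is nonincreasing (Bagnoli & Bergstrom, 2005). For $0<u\le1/2$ define $x_u$ by $G(x_u)=u$, and let

$$\lambda(u)=f(x_u)/u$$

be the hazard rate at this quantile. The function $\lambda$ is continuous and nonincreasing.

**THEOREM 3** *For log-concave perturbations and $0<u\le1/2$:*

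*(a) If $x_{1/2}\le z\le z'$, then $f(z')\le2f(z)$. Moreover, $\phi\le\lambda(u)$.*

*(b) If $z\le x_u$ and $t\ge0$, then $G(z-t)\le e^{\lambda(u)t}G(z)$ and $f(z-t)\le e^{\lambda(u)t}f(z)$.*

*(c) Two independent perturbations both exceed $x_u$ and differ by at most $\epsilon/4$ with probability at least $u^2\min\{1,\lambda(u)\epsilon\}/20$.*

**Proof:** (a) The first claim follows from the monotonicity of $f/(1-G)$. It gives $f\le\lambda(1/2)$ above the median. Below the median, $f\le f/G\le\lambda(1/2)$.

(b) The hazard rate is the derivative of $-\ln G$, which gives the first inequality. Its monotonicity then gives the second.

(c) The interval $(x_u,x_u+1/\lambda(u)]$ has mass at least $(1-1/e)u\ge u/2$. Cut it into $J=\lceil4/(\lambda(u)\epsilon)\rceil$ equal parts. By the Cauchy–Schwarz inequality, the two variables fall into the same part with probability at least $u^2/(4J)$. ■

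## 3. The Smoothed Loss in Expectation-Based Tasks

Any given action is unlikely to have a small positive gap. The difficulty is that the optimal policy depends on the perturbations, and might steer towards the states where small gaps occur. The following theorem rules this out.

**THEOREM 4** *In every expectation-based task,*

$$\mathbb EL(\epsilon)\le m\phi H\epsilon^2,\qquad\mathbb EL_M(\delta)\le4m\phi H^2\delta^2,\qquad\mathbb EL_B(\delta)\le4m\phi H^3\delta^2.$$

None of the three powers of $H$ can be lowered.

**THEOREM 5** *There is an absolute constant $c_0>0$ such that each of the following holds for some expectation-based task with $m=2$:*

*(a) $\mathbb EL(\epsilon)\ge c_0\epsilon\min\{1,\phi H\epsilon\}$, for any given log-concave perturbations. The task is deterministic and has at most $H+1$ states.*

*(b) $\mathbb EL_M(\delta)\ge c_0\phi H^2\delta^2$, for uniform perturbations and $\phi\delta\le1/H$.*

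*(c) $\mathbb EL_B(\delta)\ge c_0\phi H^3\delta^2$, for uniform perturbations and $\phi\delta\le1/(4H^2)$.*

Thus perturbation also separates the two measures of error, which have the same worst-case bound.

## 4. The Smoothed Loss in Minimax-Based Tasks

### 4.1. Results for Log-Concave Perturbations

In a minimax-based task, the role of $\phi$ is taken over by the hazard rate at the upper quantile $\sqrt{H/n}$.

**THEOREM 6** *Let the perturbations be log-concave, $n\ge4H$, and $u=\sqrt{H/n}$.*

*(a) If $0<v\le u$ and $m\lambda(v)\epsilon\le1$, then every minimax-based task with at most $n$ states satisfies*

$$\mathbb EL(\epsilon)\le m^2\epsilon^2\,[\,15H\lambda(u)+4nv\phi\,].$$

*In particular, $\mathbb EL(\epsilon)\le19m^2H\lambda(u)\epsilon^2$ whenever $m\lambda(u^2)\epsilon\le1$.*

*(b) For every $\epsilon>0$ there is a minimax-based task with at most $n$ states and $m=2$ such that*

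$$\mathbb EL(\epsilon)\ge c_1\epsilon\min\{1,H\lambda(u)\epsilon\},$$

*where $c_1>0$ is an absolute constant.*

For the common distributions this determines the loss at every $\epsilon$.

**COROLLARY 1** *Let $n\ge4H$ and $\epsilon>0$. Up to factors that depend only on $m$, the supremum of $\mathbb EL(\epsilon)$ over tasks with at most $n$ states is $\min\{\epsilon,\ \Gamma\epsilon^2/\sigma\}$, with $\Gamma$ as follows.*

| Perturbation | Expectation-based | Minimax-based |
|---|---|---|
| Exponential or Laplace, scale $\sigma$ | $H$ | $H$ |
| Gaussian, standard deviation $\sigma$ | $H$ | $H\sqrt{\ln(n/H)}$ |
| Uniform, width $\sigma$ | $H$ | $\sqrt{nH}$ |

If the number of states is unrestricted, only two behaviors are possible.

**THEOREM 7** *Let the perturbations be log-concave and $\lambda_0=\lim_{u\to0}\lambda(u)$.*

*(a) If $\lambda_0<\infty$, then every minimax-based task satisfies $\mathbb EL(\epsilon)\le15m^2H\lambda_0\epsilon^2$ for all $\epsilon>0$.*

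*(b) If $\lambda_0=\infty$, then for every $\delta>0$ the suprema of $\mathbb EL_M(\delta)$ and of $\mathbb EL_B(\delta)$ over minimax-based tasks with $m=2$ are at least $2\gamma\delta/(1-\gamma)$.*

So Gaussian or uniform perturbations, however large, improve Heger's minimax bounds by at most the factor $\gamma$. It follows that Theorem 4 cannot be derived from his seventeen assumptions.

### 4.2. Results for Bounded Branching

The examples behind these lower bounds contain states with many successors. We now require $|\bigcup_aN(i,a)|\le b$ for all $i$, and again admit all densities bounded by $\phi$. Let $\mathcal L_b(\epsilon)$ be the supremum of $\mathbb EL(\epsilon)$ over these densities and over minimax-based tasks of any size.

**THEOREM 8** *Let $b\ge2$, $\kappa=\phi\epsilon\le1/2$, and $\alpha=\min\{1,\ 2\ln(1/\gamma)/\ln b\}$. If $b\gamma^2\ne1$, then*

$$C^{-1}\epsilon\kappa^\alpha\le\mathcal L_b(\epsilon)\le C\epsilon\kappa^\alpha,$$

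*where $C$ depends only on $b$, $m$ and $\gamma$. If $b\gamma^2=1$, the same holds with an additional factor $\ln(1/\kappa)$ in the upper bound.*

By Theorem 1, $L_M$ and $L_B$ have the same exponent $1+\alpha$. With two successors per state, the quadratic law holds for $\gamma<1/\sqrt2$ and fails for $\gamma>1/\sqrt2$.

## 5. Conclusions

The two criteria have the same worst-case loss, but not the same smoothed loss. Near ties can become disproportionately likely where the value of a state is unusually high, because every action there must be expensive at once. An agent that minimizes expected cost is steered away from such states. The worst-case trajectory seeks them out. For log-concave perturbations, the criteria agree again exactly when the upper tail is exponential.

Some points remain open. We have not optimized the dependence on $m$, and a logarithmic gap remains at $b\gamma^2=1$. For minimax-based tasks, the dependence on $H$ is sharp for $L$, but we have not shown this for $L_M$ and $L_B$. Finally, the lower bound of Theorem 8 for $b\gamma^2>1$ uses densities whose range, in units of $1/\phi$, grows as $\kappa$ shrinks. We make no claim that the threshold persists for uniform or Gaussian perturbations.

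## Appendix A. Proofs of the Results from Section 3

**Proof of Theorem 4:** Let $Z$ be the set of states that have an action with gap in $(0,\eta]$. Let $h(s)$ be the mean of $\gamma^{\tau_s}$, where $\tau_s$ is the time of the first visit to $s$ when $\pi^*$ is followed from $i_0$. Distinct states are first visited at distinct times, so $\sum_sh(s)\le H$.

Suppose that $\pi$ is $\epsilon$-optimal and uses only gaps of at most $\eta$. Then $\pi=\pi^*$ outside $Z$. Stopping at the first visit to $Z$ gives

$$V^\pi(i_0)-V^*(i_0)\le\epsilon\sum_{s\in Z}h(s).\tag{A.1}$$

Fix a state $s$ with at least two actions, and condition on the perturbations elsewhere. The number $F_s(x)$ is the optimal cost when the process stops at $s$ with terminal cost $x$. So $F_s$ is a minimum of affine functions, one for each policy, and its right derivative $F_s'$ is nonincreasing. The function belonging to $\pi^*$ has slope $h(s)$ and attains the minimum at $V^*(s)$. Since $V^*(s)$ has a density, $h(s)=F_s'(V^*(s))$ almost surely.

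Fix $a\in A(s)$, and let $Y=\min_{a'\ne a}X_{sa'}\ge V^*(s)$. If the gap of $a$ lies in $(0,\eta]$, then $V^*(s)=Y$ and $\xi_{sa}\in(\psi_{sa}(Y),\psi_{sa}(Y)+\eta]$. Since $\xi_{sa}$ is independent of $Y$,

$$\mathbb E\big[h(s)\,\mathbf 1\{\text{the gap of }a\text{ is in }(0,\eta]\}\big]\le\phi\eta\,\mathbb EF_s'(Y)\le\phi\eta\,\mathbb Eh(s).$$

Summing over $a$ and $s$ shows that the right side of (A.1) has mean at most $m\phi H\eta\epsilon$.

For $L$ take $\eta=\epsilon$. For $L_B$ take $\eta=\epsilon=2H\delta$. For $L_M$ take $\epsilon=2H\delta$ and $\eta=2\delta$, since a greedy action has gap at most $2d_M(Q)$. ■

**Proof of Theorem 5:** Let $K=\lfloor H\rfloor$. In (b) and (c) we rescale so that the perturbations are uniform on $[0,1]$.

(a) Take a chain of $K$ states followed by an absorbing state with one action. Each state of the chain has two actions, with base costs $0$ and $\epsilon/2$, and both lead to the next state. By Theorem 3 with $u=1/2$, the second action has gap in $[\epsilon/4,3\epsilon/4]$ with probability $p\ge\min\{1,\phi\epsilon\}/80$. This happens in some state with probability $1-(1-p)^K\ge\min\{1,Kp\}/2$. Switching the action in one such state gives an $\epsilon$-optimal policy that loses at least $\gamma^K\epsilon/4\ge\epsilon/16$.

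(b) Take $N$ states with two actions each. Action 1 has base cost $0$ and leads to a uniformly drawn state. Action 2 is a self transition with base cost $d=\gamma\bar w/H$, where $\bar w=H\,\mathbb E\min\{\xi_{i1},H\xi_{i2}\}$. If $w$ is the average of $V^*$ over the states, then

$$V^*(i)=\min\{\xi_{i1}+\gamma w,\ H(d+\xi_{i2})\}.$$

Averaging over $i$ exhibits $w$ as the fixed point of a $\gamma$-contraction. By the law of large numbers, the value of this contraction at $\bar w$ tends to $\bar w$ as $N\to\infty$. Hence $w\to\bar w$.

Put $g_i=d+\xi_{i2}-(\xi_{i1}+\gamma w)/H=\xi_{i2}-\xi_{i1}/H+o(1)$. The gap of action 2 is $\max\{g_i,0\}$. Let $\pi$ choose action 2 exactly when $g_i\le\delta$. As in Theorem 1, $\pi$ is greedy for some $Q$ with $d_M(Q)\le\delta$.

Where $\pi$ chooses action 2, it loses $H\max\{g_i,0\}$. Elsewhere it loses $\gamma$ times the average loss. The fraction of states of the first kind tends to $p=1/(2H)+\delta\le3/(2H)$, and the limiting density of $g_i$ on $[0,\delta]$ is 1. So the average loss tends to

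$$\frac{H\delta^2/2}{1-\gamma(1-p)}\ge\frac{H^2\delta^2}{5}.$$

By symmetry, the loss at $i_0$ has the same mean as the average loss. Now take $N$ large.

(c) Take a tree of depth $K$ with root $i_0$ and base costs $0$. Each inner state has two actions, and each action leads uniformly to its own $N$ children. Leaves are absorbing and have one action.

Lower by $\delta$ all costs in the states that $\pi^*$ cannot reach. This lowers the optimal value of those states by $D=H\delta$ and leaves their optimal actions unchanged. Let $\pi$ be optimal for the modified task. It is greedy for the optimal Q-function of that task, which has $d_B\le\delta$ in the original task.

In a state that $\pi^*$ reaches, let $y$ be the decrease of the optimal value and $z$ the loss of $\pi$. Both vanish at leaves. At an inner state, let $g$ be the positive gap, and let $\bar y,\bar z$ be the averages over the children under $\pi^*$. Then

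$$y=\max\{\gamma\bar y,\ \gamma D-g\},\qquad z=\begin{cases}g&\text{if }g<\gamma(D-\bar y),\\ \gamma\bar z&\text{otherwise.}\end{cases}$$

Applied at an arbitrary state, these recursions define bounded functions of the perturbations in its subtree. Let $N\to\infty$ and use the law of large numbers, inductively from the leaves. The gap $g$ tends to the distance between two uniform variables, which has density $2(1-x)$. The averages of $y$ and $z$ over siblings at depth $t$ tend to constants $y_t$ and $z_t$.

We have $y_t\le y_{t+1}+D^2$, so $y_t\le HD^2\le D/4$. The threshold $\gamma(D-y_{t+1})$ therefore lies in $[D/4,D]$, and

$$z_t\ge D^2/32+\gamma(1-2D)z_{t+1}.$$

Since $\gamma^K(1-2D)^K\ge1/8$, we obtain $z_0\ge KD^2/256\ge H^3\delta^2/512$. ■

## Appendix B. Proofs of the Results from Section 4

Call a state $s$ *tied* if it has at least two actions and the two smallest of the $X_{sa}$ differ by at most $\epsilon$. For $a=\pi^*(i)$ and $j\in N(i,a)$, the *slack* of the transition from $i$ to $j$ is

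$$V^*(i)-\xi_{ia}-c(i,a,j)-\gamma V^*(j)\ge0.$$

Call the transition *tight* if its slack is at most $\gamma\epsilon$.

**LEMMA 1** *If $L(\epsilon)>0$, then there are a tied state $s$ and a path of $k\ge0$ tight transitions from $i_0$ to $s$ such that*

$$L(\epsilon)\le\gamma^k\epsilon\qquad\text{and}\qquad L(\epsilon)\le F_s(V^*(s)+\epsilon)-F_s(V^*(s)).$$

**Proof:** Let $\pi$ attain $L(\epsilon)$. By Theorem 2(c), $\pi=\pi^*$ in all states that are not tied. Follow a worst-case path $i_0,i_1,\dots$ of $\pi$, so that $V^\pi(i_t)=c_t+\gamma V^\pi(i_{t+1})$, where $c_t$ is the perturbed cost of step $t$.

Put $\ell_t=V^\pi(i_t)-V^*(i_t)\in[0,\epsilon]$. If $i_t$ is not tied, step $t$ has slack $\gamma\ell_{t+1}-\ell_t$. The step is therefore tight, and $\ell_t\le\gamma\ell_{t+1}$. Since $\ell_0>0$, the path has a first tied state $s=i_k$, and $\ell_0\le\gamma^k\epsilon$.

Let $U=U_s^{V^*(s)+\epsilon}$. Then $U\le V^*+\epsilon$, so $TU(s)\le U(s)$ and hence $U\ge TU$. For $t<k$, let $a$ attain the minimum in $TU(i_t)=U(i_t)$. Theorem 2(c) gives $X_{i_t,a}\le U(i_t)\le V^*(i_t)+\epsilon$. As $i_t$ is not tied, $a=\pi(i_t)$. Thus $U(i_t)\ge c_t+\gamma U(i_{t+1})$.

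Starting from $U(s)\ge V^\pi(s)$, backward induction yields $U(i_0)\ge V^\pi(i_0)$. This is the second inequality. ■

**Proof of Theorem 6(a):** Write $\lambda=\lambda(u)$ and $\rho=e^{\lambda(v)\epsilon}$. Then $\rho\le2$ and $\rho^m\le e$. By Lemma 1,

$$L(\epsilon)\le\sum_s\mathbf 1\{s\text{ is tied}\}\int_{V^*(s)}^{V^*(s)+\epsilon}F_s'(y)\,dy,\tag{B.1}$$

and each integral lies in $[0,\epsilon]$. Fix a state $s$ with at least two actions, condition on the perturbations elsewhere, and drop the index $s$.

*Two exceptional events.* Let $E_1$ be the event that $s$ is tied and $\xi_a\ge x_v-\epsilon$ for some $a$. In that case some $X_{a'}$ with $a'\ne a$ is within $\epsilon$ of the minimum of the other variables. By Theorems 2(b) and 3(b),

$$\Pr(E_1)\le m^2\cdot\rho v\cdot2\phi\epsilon\le4m^2v\phi\epsilon.$$

Let $E_2$ be the event that two distinct actions satisfy $|X_a-X_{a'}|\le\epsilon$ and $\xi_a,\xi_{a'}\ge x_u-\epsilon$. Given $\xi_a$, the first condition confines $\xi_{a'}$ to an interval of length at most $2\epsilon$. By Theorem 3, $f\le2\lambda u$ on $[x_u-\epsilon,\infty)$. Hence

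$$\Pr(E_2)\le\tfrac12m^2\cdot\rho u\cdot2\epsilon\cdot2\lambda u\le4m^2\lambda u^2\epsilon.$$

Since $nu^2=H$, these events contribute at most $m^2\epsilon^2(4nv\phi+4H\lambda)$ to the mean of (B.1), summed over all states.

*The remaining ties.* Fix $y$, and put

$$z_a=\psi_a(y),\qquad q_a(y)=f(z_a)\prod_{d\ne a}G(z_d).$$

Consider the event that $s$ is tied, neither $E_1$ nor $E_2$ occurs, $V^*(s)\in[y-\epsilon,y]$, and $X_a,X_{a'}$ are the smallest and second smallest variables. It implies

$$\xi_a\in[z_a-\epsilon,z_a],\qquad\xi_{a'}\in[z_{a'}-\epsilon,z_{a'}+\epsilon],\qquad\xi_d\ge z_d-\epsilon\ \text{ for all }d.\tag{B.2}$$

If the event is nonempty, then all $z_d\le x_v$ because $E_1$ fails, and $\min\{z_a,z_{a'}\}\le x_u$ because $E_2$ fails. By Theorem 3(b), the first condition in (B.2) has probability at most $\epsilon\rho f(z_a)$. For each $d\ne a,a'$, the third has probability at most $\rho G(z_d)$. For the second we distinguish two cases.

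- Suppose $z_{a'}\le x_u$. Then $f\le2\lambda G(z_{a'})$ on $[z_{a'}-\epsilon,\infty)$. Up to $x_u$ this follows from $f\le\lambda G$ and Theorem 3(b). Beyond $x_u$ it follows from $f\le2\lambda u$. So (B.2) has probability at most $4e\lambda\epsilon^2q_a(y)$.
- Suppose $z_a\le x_u<z_{a'}$. Then $f(z_a)\le\lambda G(z_a)$, and Theorem 3(a,b) gives $f\le2f(z_{a'})$ on $[z_{a'}-\epsilon,\infty)$. So (B.2) has probability at most $4e\lambda\epsilon^2q_{a'}(y)$.

Sum over the ordered pairs $(a,a')$ and apply Fubini's theorem. The remaining ties at $s$ contribute at most

$$8em\lambda\epsilon^2\sum_a\int F'(y)\,q_a(y)\,dy.\tag{B.3}$$

*Summing over states.* We have $V^*(i_0)=F(\min_a\psi_a^{-1}(\xi_a))$. The chain rule and the substitution $\xi_a=\psi_a(y)$ give

$$\int F'(y)\,q_a(y)\,dy=\mathbb E\,\frac{\partial V^*(i_0)}{\partial\xi_{sa}}.$$

Now remove the conditioning. The value $V^*(i_0)$ is a piecewise affine function of the perturbations, and adding $t$ to all of them adds $Ht$ to it. So its partial derivatives sum to $H$ almost surely. The terms (B.3) therefore total at most $8emH\lambda\epsilon^2\le11m^2H\lambda\epsilon^2$, which proves the bound.

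For the last claim take $v=u^2$ and use $\phi\le\lambda$. ■

**Proof of Theorem 6(b):** Choose $w\in[u,1/2]$ as follows. If $\lambda(u)\epsilon\le1$, let $w=u$. Otherwise, if $\lambda(1/2)\epsilon\ge1$, let $w=1/2$. In the remaining case, let $w$ solve $\lambda(w)\epsilon=1$. In all cases

$$\min\{1,\lambda(w)\epsilon\}=\min\{1,\lambda(u)\epsilon\}=:\theta,\qquad G(x_w-\epsilon/2)\le2w.$$

The task consists of $i_0$, then $K=\lfloor H\rfloor$ layers of $N=\lfloor1/(2w^2)\rfloor$ states, then an absorbing state. It has at most $2+n/2\le n$ states. The first and last states have one action. The others have two, with base costs $0$ and $\epsilon/2$. Every action can lead to every state of the following layer. Up to a term that does not depend on $\pi$, the value $V^\pi(i_0)$ is the discounted sum, over the layers, of the largest cost that $\pi$ chooses in the layer.

Call a state *successful* if its perturbations both exceed $x_w$ and differ by at most $\epsilon/4$, while every other state of its layer has an action of cost at most $x_w$. A state lacks such an action with probability at most $2w^2\le1/N$. A layer contains at most one successful state. By Theorem 3(c), it contains one with probability at least

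$$N\cdot\frac{w^2\theta}{20}\cdot\Big(1-\frac1N\Big)^{N-1}\ge\frac{\theta}{80e}.$$

The layers are independent, so some state is successful with probability at least $\frac12\min\{1,K\theta/(80e)\}$. Switching the action in one successful state raises the maximum of its layer by an amount in $[\epsilon/4,3\epsilon/4]$. The resulting policy is $\epsilon$-optimal and loses at least $\epsilon/16$. ■

**Proof of Corollary 1:** The expectation-based column follows from Theorems 4 and 5(a). For the three rows, $\sigma\lambda(u)$ is $1$, of order $\sqrt{\ln(1/u)}$, and $1/u$, respectively. So Theorem 6(b) gives the minimax lower bounds.

In the first two rows, $\lambda(u^2)=O(\lambda(u))$. Either $m\lambda(u^2)\epsilon\le1$ and Theorem 6(a) applies, or the bound $L(\epsilon)\le\epsilon$ suffices.

In the third row, put $t=\sqrt{nH}\,\epsilon/\sigma$. If $t>1/m$, use $L(\epsilon)\le\epsilon$. Otherwise take $v=m\epsilon/\sigma\le u$. Then $m\lambda(v)\epsilon=1$ and $nv\phi\epsilon\le mt^2\le t$, so Theorem 6(a) gives $\mathbb EL(\epsilon)\le19m^2t\epsilon$. ■

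**Proof of Theorem 7:** (a) If $m\lambda_0\epsilon\le1$, let $v\to0$ in Theorem 6(a). Otherwise use $L(\epsilon)\le\epsilon$.

(b) Let $i_0$ have one action with $N$ successors. Each successor has two self transitions, with base costs $0$ and $d$.

Fix $0<\tau<\delta$, and let $R$ increase to the upper end of the support of $f$. Then $G(R-\tau)/G(R)\to\infty$. This is immediate if the support is bounded above, and follows from $\lambda_0=\infty$ otherwise. With $N=\lceil(G(R)G(R-\tau))^{-1/2}\rceil$ we have $NG(R)\to0$ and $NG(R-\tau)\to\infty$.

Choose $d$ so that the second cost of a state lies in $I=[R+2\delta-2\tau,\ R+2\delta-\tau]$ with a positive probability that does not depend on $R$. With probability tending to one, all first costs are at most $R$, and some state $s$ has its first cost in $(R-\tau,R]$ and its second cost in $I$. The gap $g$ at $s$ then lies in $(0,2\delta]$. The policy $\pi$ that deviates from $\pi^*$ only at $s$ loses at least $\gamma H(2\delta-2\tau)$.

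Replace both entries of $Q^*$ at $s$ by their mean. This gives a Q-function with $d_M=g/2\le\delta$. Alternatively, replace both costs at $s$ by their mean, and take the optimal Q-function of the modified task. This gives one with $d_B=g/2\le\delta$. The policy $\pi$ is greedy for both. Letting $\tau\to0$ completes the proof. ■

**LEMMA 2** *If an event $E$ is determined by $V^*(s)$ and the perturbations outside $s$, then*

$$\Pr(E\text{ occurs and }s\text{ is tied})\le2m^2\phi\epsilon\sqrt{\Pr(E)}.$$

**Proof:** By Jensen's inequality we may condition on the perturbations outside $s$. Then $E=\{V^*(s)\in I\}$ for some set $I$. Let $p=\Pr(E)$, which we may assume positive.

Fix an action $a$. Put $Y=\min_{a'\ne a}X_{sa'}$, which has density at most $m\phi$, and $G_a(y)=\Pr(X_{sa}>y)$. We bound the probability that $Y\in I$ and $Y<X_{sa}\le Y+\epsilon$, in two parts.

Since $\mathbb E[\mathbf 1\{Y\in I\}G_a(Y)]\le p$, we have $\Pr(Y\in I,\ G_a(Y)>\sqrt p)\le\sqrt p$. So the part with $G_a(Y)>\sqrt p$ has probability at most $\phi\epsilon\sqrt p$.

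In the other part, $G_a(X_{sa})\le\sqrt p$ and $Y\in[X_{sa}-\epsilon,X_{sa}]$. The variable $G_a(X_{sa})$ is uniform on $[0,1]$, so this part has probability at most $m\phi\epsilon\sqrt p$.

Summing over $a$ proves the lemma. ■

**LEMMA 3** *Let $j_1,\dots,j_r,j_1',\dots,j_r'$ be distinct states and $d_1,\dots,d_r$ constants. Then*

$$\Pr\big(|V^*(j_l)-V^*(j_l')-d_l|\le\epsilon\text{ for all }l\big)\le(4mH\phi\epsilon)^r.$$

**Proof:** Condition on the perturbations outside $J=\{j_1,\dots,j_r\}$. For $x\in\mathbb R^r$, let $U^x$ solve $U(j_l)=x_l$ for all $l$ and $U=TU$ outside $J$. As in Theorem 2, $U^x$ is 1-Lipschitz in $x$, and $\gamma$-Lipschitz outside $J$.

Let $\Omega$ be the set of $x$ with $|x_l-U^x(j_l')-d_l|\le\epsilon$ for all $l$. Any $x,x'\in\Omega$ satisfy $\|x-x'\|\le2\epsilon+\gamma\|x-x'\|$. So $\Omega$ has diameter at most $2H\epsilon$.

On the event in question, $V^*=U^x$ for some $x\in\Omega$. If $a_l$ is optimal at $j_l$, then $\xi_{j_la_l}=x_l-W_{j_la_l}(U^x)$. As $x$ ranges over $\Omega$, the right side stays in a fixed interval of length $4H\epsilon$. There are at most $m^r$ choices of $(a_1,\dots,a_r)$, and independence gives the bound. ■

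**Proof of Theorem 8:** *Upper bound.* Let $S_k$ be the set of states at distance exactly $k$ from $i_0$ in the graph of tight transitions. It is contained in a fixed set of at most $b^k$ states. By Lemma 1,

$$\mathbb EL(\epsilon)\le\epsilon\sum_{k\ge0}\gamma^k\Pr(S_k\text{ contains a tied state}).$$

A shortest path to $s$ uses no transition out of $s$. Hence Lemma 2 applies to the event $s\in S_k$. Together with the Cauchy–Schwarz inequality, it gives

$$\Pr(S_k\text{ contains a tied state})\le2m^2\kappa\sqrt{b^k\,\mathbb E|S_k|}.$$

To bound $\mathbb E|S_k|$, consider a breadth-first tree of the tight graph. If $|S_k|>b^4$, then some path from the root to depth $k$ has five states before its end with at least two children each. At each of them, take the child on the path and one other child. These ten states are distinct. Two tight successors $j,j'$ of a state $i$ under an action $a$ satisfy

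$$\big|V^*(j)-V^*(j')-[c(i,a,j')-c(i,a,j)]/\gamma\big|\le\epsilon.$$

There are at most $b^k(kmb)^5$ choices of the path, the five positions, their actions and the other children. By Lemma 3,

$$\mathbb E|S_k|\le b^4+b^{2k}\,(4m^2bHk\kappa)^5.$$

If $b^k\le\kappa^{-2}$, the second term is at most $\kappa\,(8m^2bH\log_b(1/\kappa))^5$, which is bounded uniformly in $\kappa$. For larger $k$ we bound the probability by 1. Therefore

$$\mathbb EL(\epsilon)\le C'\epsilon\sum_{k\ge0}\gamma^k\min\{1,\kappa b^{k/2}\},$$

where $C'$ depends only on $b$, $m$ and $\gamma$. Split the sum at $k=2\log_b(1/\kappa)$. It is $O(\kappa)$ if $b\gamma^2<1$, $O(\kappa\ln(1/\kappa))$ if $b\gamma^2=1$, and $O(\kappa^\alpha)$ if $b\gamma^2>1$.

*Lower bound.* A deterministic task is also a minimax-based task, so Theorem 5(a) settles the case $b\gamma^2\le1$.

For $b\gamma^2>1$, let $k$ be the least integer with $p:=b^{-k/2}\le\kappa$. Take a $b$-ary tree of depth $k$ with root $i_0$ and base costs $0$. Each inner state has one action, which can lead to any child. Each leaf has two actions, both leading to a common absorbing state with one action. The perturbations at the leaves have density $\phi$ on

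$$[0,(1-p)/\phi]\ \cup\ [M,M+p/\phi],\qquad M>(1+k\gamma^{-k})/\phi.$$

All other perturbations are uniform on $[0,1/\phi]$.

There are $p^{-2}$ leaves. So with probability at least $1/e$, exactly one leaf has both costs in the upper interval. By the choice of $M$, the worst-case path then passes through this leaf. Its gap $g$ is at most $p/\phi\le\epsilon$, and has conditional mean $p/(3\phi)\ge\epsilon/(3\sqrt b)$. Switching the action there gives an $\epsilon$-optimal policy that loses $\gamma^kg$. Since $\gamma^k\ge\gamma\kappa^\alpha$, the bound follows. ■
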